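# Sparsely Supported Graph Distances

Claude

*Autonomous unpublished manuscript*

***Abstract*—The doubly stochastic relaxation of the chemical distance has $n^2$ variables, and distributed solvers scale by fixing most of them to zero. We ask how many must be kept when they are chosen optimally. Consider the entry-wise 1-norm and graphs of maximum degree $\Delta$. If one graph is regular or biregular, then $O_{\varepsilon,\Delta}(n)$ variables preserve its distance to any other graph within $\varepsilon n$. In the regular case, with $\Delta\ge3$, the worst-case error of $Kn$ variables is $(2+o(1))(\Delta-2)n/\log_{\Delta-1}K$, and an explicit matrix attains it. We then determine the error per node on the fractional isomorphism classes generated by every connected graph. Its order is $0$, $K^{-2}$, $K^{-1}$, $1/\log K$, or $1$. In particular, every connected graph without leaves that is neither regular nor biregular generates pairs needing $\Omega(n^2)$ variables. For $1<p<\infty$, regular graphs need quadratically many as well.**

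***Index Terms*—Graph Matching, Convex Relaxation, Fractional Isomorphism, Sparsity**

## I. Introduction

Clustering and searching a collection of graphs require a way to compare graphs whose nodes are not aligned. Bento and Ioannidis [2] obtain a tractable metric by replacing node permutations with doubly stochastic matrices. Moharrer et al. [1] compute it on a cluster, in the form

$$\min_{P\in\mathcal W^n}\ \|AP-PB\|_p+\lambda\operatorname{tr}(P^\top D)\quad\text{s.t. } \operatorname{supp}(P)\subseteq\mathcal Q. \tag{1}$$

Here $A,B$ are the adjacency matrices of two $n$-node graphs $G_A,G_B$, $\mathcal W^n$ is the set of doubly stochastic matrices, $D$ holds node dissimilarities, and $\mathcal Q$ lists the permitted node pairs.

The set $\mathcal Q$ is what makes large instances feasible. The largest experiment in [1] has $2^{17}$ nodes and fewer than eight permitted pairs per node. That work bounds the cost of an iteration in terms of $\mathcal Q$. We study the complementary question: *does any small $\mathcal Q$ preserve the distance?*

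Let $d_p(A,B)$ be the value of (1) with $\lambda=0$ and all pairs permitted. For $K\ge1$, let

$$d_p^K(A,B)=\min\{\|AP-PB\|_p:\ P\in\mathcal W^n,\ \|P\|_0\le Kn\}. \tag{2}$$

This is the best value attainable with $|\mathcal Q|\le Kn$. A lower bound on $d_p^K-d_p$ therefore applies to every rule for choosing $\mathcal Q$.

Two regular graphs of equal degree show why the answer is not evident. They are at distance zero, as the uniform matrix shows, yet every exact solution may have $\Omega(n^2)$ non-zero entries. We show that they always have an approximate solution of linear size. For cubic graphs, this remains true if every edge is subdivided once. It becomes false if every edge is subdivided twice.

Our contributions are as follows:

- For $p=1$, we prove that linearly many variables suffice whenever one graph is regular or biregular. In the regular case we find the optimal trade-off, including its leading constant.
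- We classify all connected graphs by the trade-off on the fractional isomorphism classes they generate. Exactly five rates occur.
- Under a mild condition, we show that the quadratic lower bound holds for almost all pairs of lifts. We also show that the positive result for regular graphs fails for $1<p<\infty$.

Sec. II discusses earlier work and Sec. III collects definitions. Sec. IV states the results, Sec. V translates them into communication costs, and Sec. VI concludes. All proofs are in the appendices.

## II. Related Work

**Relaxed Graph Distances.** The metric property of the relaxation is due to [2], and its distributed solution to [1]. Böker [3] relates similar distances to tree homomorphism densities in dense graphs. Massoulié et al. [4] locate the noise level up to which the $p=2$ minimizer stays close to a planted permutation. For the non-convex relaxation of edit distance, Breitung et al. [5] show that permutations lose at most a factor of two. No such bound holds for $d_p$, which vanishes on some non-isomorphic pairs. We know of no earlier result on the trade-off (2).

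**Reducing the Number of Variables.** Network alignment methods often take a sparse candidate set as input [6]. In [1], [2], candidates are obtained from degrees or Weisfeiler-Lehman (WL) colors. Grohe et al. [7] use color refinement to merge variables of a linear program, which is a different operation from setting them to zero.

**Fractional Isomorphism and Covers.** The pairs with $d_p=0$ are characterized in [8], [9]. Arvind et al. [10] study when this forces isomorphism, that is, when $K=1$ is exact. Connected fractionally isomorphic graphs have a finite common cover by Leighton's theorem [11], and Shepherd [12] bounds its size. A common cover with $Kn$ nodes gives an exact solution with at most $Kn$ non-zero entries. Our approximate solutions exist even when all exact solutions are dense.

**Techniques.** The constructions adapt the telescoping of Cesàro averages from ergodic theory. Non-backtracking polynomials are classical [13], and our estimate on Ramanujan graphs follows Lubetzky and Peres [14]. The level-set argument in Appendix C is in the spirit of Benjamini and Kozma [15]. Lemma C.2 quantifies one direction of [8], [9]. The quadratic lower bounds borrow two standard devices from the theory of amenability: orienting a tree towards a root, and taking square roots to pass from $\ell_1$ to $\ell_2$.

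## III. Technical Preliminary

### A. Basic Definitions and Notations

Graphs are simple and undirected, and $\Delta$ bounds their degrees. A graph is *biregular* if it has a bipartition with constant positive degree on each side. Norms $\|\cdot\|_p$ are entry-wise, and $\|\cdot\|_0$ counts non-zero entries. We write $\mathbf 1_S$ for the indicator vector of a set $S$. Multiplying on either side by a non-negative matrix whose row and column sums are at most $t$ increases $\|\cdot\|_p$ by a factor of at most $t$.

### B. Colors, Cores, and Lifts

Color refinement, or the WL algorithm, starts with a single color. In each round it separates nodes that have different numbers of neighbors of some current color. Let $F$ be a connected graph on $\nu$ nodes. After at most $\nu$ rounds, each node of color $a$ has the same number $m_{ab}$ of neighbors of color $b$. Unless a round is specified, "color" means this final color.

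Let $NF$ denote $N$ disjoint copies of $F$, and let $\mathcal F_N$ be the set of graphs on $n=N\nu$ nodes at distance zero from $NF$. By [8], [9], these are the graphs that admit a coloring with the same class sizes and the same numbers $m_{ab}$ as $NF$. Any two of them are at distance zero.

An *$N$-lift* of $F$ replaces each node by a *fiber* of $N$ nodes and each edge by a perfect matching between fibers. It belongs to $\mathcal F_N$. In a *random lift*, the matchings are independent and uniform.

The *core* of a graph is its largest subgraph of minimum degree at least two. We call $F$ **homogeneous** if, for each node of the core, all its neighbors in the core have the same color. A non-empty core of a connected graph is connected. Thus a homogeneous core has either one color, or two colors that form a bipartition.

### C. Non-Backtracking Polynomials

Let $q=\Delta-1\ge1$, and define

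$$U_{-1}=0,\qquad U_0=1,\qquad U_{k+1}(x)=xU_k(x)-qU_{k-1}(x).$$

Put $u_k=U_k(\Delta)=1+q+\dots+q^k$ and $Z_L=\sum_{k=0}^Lu_ku_{L-k}$. A walk is *non-backtracking* if it never uses the same edge twice in succession.

### D. Spectral Results

We use three known theorems. The last two are needed only for Theorem IV.5.

**(R1)** [16] For $\Delta\ge3$ and $n=2^j\Delta$, $j\ge1$, there is a connected bipartite $\Delta$-regular graph on $n$ nodes whose eigenvalues other than $\pm\Delta$ lie in $[-2\sqrt q,2\sqrt q]$.

**(R2)** [17, Cor. 1.5 and Sec. 9] Let $\Gamma$ be a free group of finite rank. Let $\sigma,\tau$ represent its generators by independent uniform $N\times N$ permutation matrices. Fix a finitely supported $z:\Gamma\times\Gamma\to\mathbb R$ and $\eta>0$. With probability tending to one, the operator norm of $\sum z(g,h)\,\sigma(g)\otimes\tau(h)$ on $\mathbf 1^\perp\otimes\mathbf 1^\perp$ is at most $\eta$ plus the norm of convolution by $z$ on $\ell_2(\Gamma\times\Gamma)$.

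**(R3)** [18] If $z:\Gamma\to\mathbb R$ is supported on reduced words of length $L$, then convolution by $z$ on $\ell_2(\Gamma)$ has norm at most $(L+1)\|z\|_2$.

## IV. Main Results

### A. Regular and Biregular Graphs

Number the nodes of both graphs arbitrarily. Let $\tilde A=A+\Delta I-\operatorname{diag}(A\mathbf 1)$, define $\tilde B$ likewise, and set

$$P_L=\frac1{Z_L}\sum_{k=0}^LU_k(\tilde A)\,U_{L-k}(\tilde B). \tag{3}$$

Informally, this mapping walks in $G_A$, crosses at a random time to the node of $G_B$ with the same number, and finishes the walk there. One more step at the beginning has almost the same effect as one more step at the end, because it only shifts the crossing time.

**Theorem IV.1.** *Let $\Delta\ge3$.*

*(a) Suppose that $G_A$ is regular and both graphs have degrees at most $\Delta$. For $L\ge2$, the matrix $P_L$ is doubly stochastic, has at most $4(L+1)q^L$ non-zero entries per row, and satisfies*

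$$\|AP_L-P_LB\|_1\le d_1(A,B)+\frac{2(\Delta-2)n}{L-1}.$$

*(b) For each $n=2^j\Delta$, $j\geq 1$, there are two $\Delta$-regular graphs such that, for all $K\ge1$ and all integers $L\ge1$,*

$$d_1^K(A,B)\ge\frac{2(\Delta-2)n}{L+1}\left(1-\frac{4\Delta K}{n}-(L+2)\sqrt{\frac{2\Delta K}{q^{L+1}}}\right).$$

Appendix A contains the proof. Take $L=\lfloor\log_qK-2\log_q\log_qK\rfloor$ in (a) and $L=\lceil\log_qK+3\log_q\log_qK\rceil$ in (b). For these values of $n$, as $K\to\infty$ and $K/n\to0$, the maximum over the pairs in (a) satisfies

$$\max\,\big(d_1^K-d_1\big)=(2+o(1))\,\frac{(\Delta-2)\,n}{\log_{\Delta-1}K}.$$

A less explicit construction, given in Appendix B, covers biregular graphs.

**Theorem IV.2.** *Suppose that $G_A$ is biregular and both graphs have degrees at most $\Delta$. For even $L\ge0$ and $K=3(L+1)(\Delta+1)^L$,*

$$d_1^K(A,B)\le d_1(A,B)+\frac{2\Delta n}{L+1}.$$

### B. Classification

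We next determine how far this phenomenon extends. Define the worst-case error per node

$$\varepsilon_F(N,K)=\frac1n\max_{G_A,G_B\in\mathcal F_N}d_1^K(A,B).$$

If $F$ is a tree then $\varepsilon_F=0$, since color refinement identifies forests up to isomorphism [10].

**Theorem IV.3.** *Let $F$ be a connected graph that is not a tree. There is $c>0$ such that, for all $N$ and all $1\le K\le cN$, the quantity $\varepsilon_F(N,K)$ has the following order. All constants depend only on $F$.*

| | $F$ homogeneous | $F$ not homogeneous |
|---|---|---|
| **Exactly one cycle** | $\Theta(K^{-2})$ | $\Theta(K^{-1})$ |
| **Several cycles** | $\Theta(1/\log 2K)$ | $\Theta(1)$ |

Appendix C contains the proof. Examples for the first row are a triangle and a triangle with one leaf attached. Examples for the second row are the complete graph on four nodes with each edge subdivided once, and the same graph with each edge subdivided twice.

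The two columns differ for the following reason. Pull a small component of $G_B$ back through $P$ to a vector on $G_A$. In the homogeneous case, the objective controls only the Laplacian of this vector, which can be small in $\ell_1$ even on an expander. Otherwise, it controls two separate neighborhood averages at some node. On a rooted tree, one of these averages involves only children, so the mass of the vector must keep spreading.

Theorems IV.1–IV.3 give a dichotomy.

**Corollary IV.4.** *Let $F$ be connected, with minimum degree at least two.*

- *If $F$ is regular or biregular, then for every $G_A\in\mathcal F_N$, every $G_B$ of maximum degree $\Delta$, and every $\varepsilon\in(0,1)$, some set of $e^{O(1/\varepsilon)}n$ pairs preserves $d_1(A,B)$ within $\varepsilon n$. The implied constant depends only on $F$ and $\Delta$.*
- *Otherwise, there is $c>0$ such that, for all large $N$, two members of $\mathcal F_N$ have constrained distance at least $cn$ for every $\mathcal Q$ with $|\mathcal Q|\le cn^2$.*

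### C. Typical Pairs

The lower bounds above compare a lift with a union of small components. A slightly stronger hypothesis makes the quadratic bound hold for almost all pairs of lifts.

**Theorem IV.5.** *Suppose that some node of the core of $F$ has at least three neighbors in the core, not all of one color. There is $c>0$ such that two independent random $N$-lifts of $F$ satisfy $d_1^{cN}(A,B)\ge cn$ with probability tending to one.*

We prove this in Appendix D.

### D. Other Norms and Planar Graphs

**Theorem IV.6.** *Fix $1<p<\infty$ and $\Delta\ge3$. All pairs with degrees at most $\Delta$ satisfy*

$$d_p\le\Delta n^{2/p-1},\qquad d_p^K\le2\Delta\,n^{1/p}K^{1/p-1}\quad(K=1,\dots,n).$$

*The regular pairs of Theorem IV.1(b) satisfy $d_p^K\ge c\,n^{1/p}K^{1/p-1}$ for $1\le K\le cn$, where $c=c(p,\Delta)>0$.*

Thus, with $o(n^2)$ variables, two graphs at distance zero appear farther apart than the diameter of the whole space, by an unbounded factor.

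Our last result returns to $p=1$. It shows that the quadratic obstruction requires a graph that cannot be cut into small pieces. It also allows the linear term.

**Proposition IV.7.** *Suppose that each of $G_A,G_B$ splits into components of at most $s$ nodes after deleting at most $\varepsilon n$ edges. For $p=1$ and any $\lambda,D$, some $\mathcal Q$ with $|\mathcal Q|\le2s^2n$ raises the value of (1) by at most $8\varepsilon n$.*

Planar graphs of bounded degree satisfy the hypothesis with $s=O(\varepsilon^{-2})$ [19]. Both results are proved in Appendix E.

## V. Parallel Complexity

In the consensus step of [1], each variable communicates with every term in which it occurs. These terms are one row constraint, one column constraint, at most one trace term, and at most $2\Delta$ entries of $AP-PB$. For bounded degrees, a consensus step therefore exchanges $\Theta(|\mathcal Q|)$ messages. By Corollary IV.4, a small fixed error per node costs $\Theta(n)$ messages per step for regular and biregular classes. For all other connected $F$ without leaves, it costs $\Theta(n^2)$ in the worst case. In the latter case, no choice of $\mathcal Q$ improves on WL constraints by more than a constant factor.

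The support in Theorem IV.1 can be built without optimization. The matrices $Y_L=Z_LP_L$ satisfy

$$Y_{L+1}=\tilde AY_L-qY_{L-1}+U_{L+1}(\tilde B),$$

so $L$ rounds of sparse multiplication produce it.

Our lower bounds concern the formulation (1), and not arbitrary algorithms for the numerical value of the distance. For example, color refinement recognizes distance zero without storing $P$.

## VI. Conclusions

We determined the cost of support constraints on the classes generated by every connected graph, with a sharp constant for regular graphs. Pairs at positive distance are covered when one graph is regular or biregular, or when both split into small pieces. We have not classified the remaining pairs. We also leave open whether two independent random regular graphs attain the constant of Theorem IV.1, and whether Theorem IV.5 holds for every non-homogeneous graph with several cycles.

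## Appendix A: Proof of Theorem IV.1

**Lemma A.1.** *For $\Delta\ge2$, the matrices $U_k(\tilde A)$ have non-negative integer entries, with row and column sums $u_k$. Moreover, any square matrices $R,T$ of equal size satisfy*

$$RY-YT=U_{L+1}(R)-U_{L+1}(T),\quad\text{where } Y=\sum_{k=0}^LU_k(R)U_{L-k}(T). \tag{4}$$

*Proof.* View $\tilde A$ as a $\Delta$-regular graph with loops, each loop adding one to the degree. Let $A^{(k)}$ count its non-backtracking walks of length $k$. Appending a step gives $A^{(1)}\tilde A=A^{(2)}+\Delta I$, and $A^{(k)}\tilde A=A^{(k+1)}+qA^{(k-1)}$ for $k\ge2$. By induction, $U_k(\tilde A)=A^{(k)}+A^{(k-2)}+\cdots$. The row and column sums follow from symmetry and $\tilde A\mathbf 1=\Delta\mathbf 1$.

For (4), substitute $xU_k=U_{k+1}+qU_{k-1}$ in $RY$ and in $YT$. The two sums carrying the factor $q$ coincide, and the other two telescope. □

It follows that $P_L\in\mathcal W^n$, that each of its rows has at most $Z_L$ non-zero entries, and that

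$$\|\tilde AP_L-P_L\tilde B\|_1\le 2n\,u_{L+1}/Z_L. \tag{5}$$

For $q\ge2$, the sum $(q-1)^2Z_L=\sum_k(q^{k+1}-1)(q^{L-k+1}-1)$ lies between $(L-1)q^{L+2}$ and $(L+1)(q^{L+2}-1)$. Hence

$$\frac{L-1}{q-1}\le\frac{Z_L}{u_{L+1}}\le\frac{L+1}{q-1},\qquad Z_L\le4(L+1)q^L. \tag{6}$$

**Part (a).** Let $G_A$ have degree $r$, and let $b_j$ be the degrees in $G_B$. For every $P\in\mathcal W^n$, column $j$ of $AP-PB$ sums to $r-b_j$. Thus $d_1(A,B)\ge\sum_j|r-b_j|$. On the other hand,

$$AP_L-P_LB=(\tilde AP_L-P_L\tilde B)+P_L\operatorname{diag}(r-b_j),$$

and the last term has norm $\sum_j|r-b_j|$. Now apply (5) and (6).

**Part (b).** Take $G_A$ from (R1). Let $G_B$ consist of $n/(2\Delta)$ complete bipartite graphs with sides of size $\Delta$. Let $P$ be feasible in (2), and put $f^h=P\mathbf 1_h$ for each component $h$ of $G_B$. Each $f^h$ has mass $2\Delta$, and their average support size is at most $2\Delta K$. Since $B\mathbf 1_h=\Delta\mathbf 1_h$,

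$$(AP-PB)\mathbf 1_h=(A-\Delta I)f^h. \tag{7}$$

Consider any $f\ge0$ with support $S$, and let $g=U_{L+1}(A)f-u_{L+1}f$. Taking $R=A$ and $T=\Delta I$ in (4) gives

$$g=\sum_ku_{L-k}U_k(A)(A-\Delta I)f,\qquad\text{so}\qquad\|g\|_1\le Z_L\|(A-\Delta I)f\|_1.$$

The entries of $g$ sum to zero, so

$$\|g\|_1\ge-2\,\mathbf 1_S^\top g=2u_{L+1}\|f\|_1-2f^\top U_{L+1}(A)\mathbf 1_S.$$

We have $U_k(2\sqrt q\cos\theta)=q^{k/2}\sin((k+1)\theta)/\sin\theta$. The unit eigenvectors for $\pm\Delta$ have entries $\pm n^{-1/2}$. Therefore each entry of $U_{L+1}(A)\mathbf 1_S$ is at most

$$2u_{L+1}|S|/n+(L+2)q^{(L+1)/2}\sqrt{|S|}.$$

Since $u_{L+1}\ge q^{L+1}$, we obtain

$$\|(A-\Delta I)f\|_1\ge\frac{2u_{L+1}}{Z_L}\left(1-\frac{2|S|}n-(L+2)\sqrt{\frac{|S|}{q^{L+1}}}\right)\|f\|_1.$$

Sum this over the vectors $f^h$. By (7), the left sides total at most $\|AP-PB\|_1$. Concavity of the square root and (6) give the stated bound whenever it is positive, and otherwise it is trivial. □

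For this pair, an exact solution makes every $f^h$ constant, so it has at least $n^2/(2\Delta)$ non-zero entries.

## Appendix B: Proof of Theorem IV.2

Let $G_A$ have sides $V_1,V_2$ with degrees $r_1,r_2$, so that $r_1|V_1|=r_2|V_2|$. Fix $P\in\mathcal W^n$ with positive entries and put $\alpha_i=P^\top\mathbf 1_{V_i}$. These vectors are positive and add up to $\mathbf 1$. Summing the rows of $AP-PB$ over each side gives

$$\|r_2\alpha_2-B\alpha_1\|_1+\|r_1\alpha_1-B\alpha_2\|_1\le\|AP-PB\|_1. \tag{8}$$

We first modify $B$ to remove these discrepancies. Obtain $B_1\ge0$ with $\alpha_1^\top B_1=r_2\alpha_2^\top$ by either scaling down each column of $B$ or increasing its diagonal entry. Obtain $B_2\geq 0$ with $\alpha_2^\top B_2=r_1\alpha_1^\top$ in the same way. Each column of $B_i-B$ has a single sign. Hence the left side of (8) equals

$$\sum_{i=1}^2\sum_{j,l}(\alpha_i)_j\,|(B_i-B)_{jl}|. \tag{9}$$

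Define the $2n\times2n$ and $n\times2n$ matrices

$$\hat B=\begin{pmatrix}0&B_1\\B_2&0\end{pmatrix},\qquad Y^*=\begin{pmatrix}\mathbf 1\alpha_1^\top/|V_1|&0\\0&\mathbf 1\alpha_2^\top/|V_2|\end{pmatrix},$$

where the row blocks of $Y^*$ are indexed by $V_1,V_2$. Direct multiplication gives $AY^*=Y^*\hat B$ and $A^2Y^*=r_1r_2Y^*$. Since $L$ is even, the linear map

$$\Phi(Y)=\frac{1}{(L+1)(r_1r_2)^{L/2}}\sum_{k=0}^LA^kY\hat B^{L-k}$$

preserves block-diagonal form and fixes $Y^*$.

Consider the block-diagonal matrices $Y\ge0$ that satisfy the $3n$ equations

$$\Phi(Y)\mathbf 1=\mathbf 1,\qquad\mathbf 1^\top Y=(\alpha_1^\top,\alpha_2^\top).$$

They include $Y^*$, so there is a basic feasible solution $Y$ with $\|Y\|_0\le3n$. Write $\Phi(Y)=\operatorname{diag}(X_1,X_2)$, and let $X$ be the $n\times n$ matrix obtained by stacking $X_1$ on $X_2$. Rows of $\hat B$ have at most $\Delta+1$ non-zero entries, so $\|X\|_0\le Kn$.

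The vector $\mathbf 1^\top A^k$ is constant on each side. Thus $A^kY\hat B^l$ has the same column sums as $A^kY^*\hat B^l=A^{k+l}Y^*$. In particular, $X_i$ has column sums $\alpha_i$, and $X\in\mathcal W^n$. The same observation and telescoping give

$$\|A\Phi(Y)-\Phi(Y)\hat B\|_1\le\frac{\|A^{L+1}Y\|_1+\|Y\hat B^{L+1}\|_1}{(L+1)(r_1r_2)^{L/2}}=\frac{2\|AY^*\|_1}{L+1}\le\frac{2\Delta n}{L+1}.$$

The two off-diagonal blocks of $A\Phi(Y)-\Phi(Y)\hat B$ differ from the two row blocks of $AX-XB$ by $X_i(B_i-B)$. These differences have total norm at most (9). Therefore

$$\|AX-XB\|_1\le\|AP-PB\|_1+\frac{2\Delta n}{L+1}.$$

Taking the infimum over positive $P$ proves the theorem. □

## Appendix C: Proof of Theorem IV.3

We state four lemmas, derive the theorem from them, and prove them last. Constants $c,C>0$ depend only on $F$, and $C_L$ may also depend on $L$. Their values may change between occurrences.

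A matrix is *color-preserving* if it vanishes on pairs of different colors. We write $A_{ab}$, $X_a$, and $f_a$ for the blocks of a matrix or vector indexed by colors. For a vector $f$ on the core of $G_A$, define its *defect*

$$\operatorname{def}(f)=\sum_{a,b}\|A_{ab}f_b-m_{ab}f_a\|_1,$$

where $a,b$ range over core colors. For a word $w=a_0\cdots a_L$ of core colors, let $A_w(x,y)$ count the non-backtracking walks from $x$ to $y$ with that color sequence.

**Lemma C.1.** *The core of each member of $\mathcal F_N$ consists of the nodes whose colors occur in the core of $F$. The rest consists of rooted trees attached at core nodes. The colored isomorphism type of each tree is determined by the color of its root.*

**Lemma C.2.** *Let $G_A,G_B\in\mathcal F_N$, $P\in\mathcal W^n$, and $E=AP-PB$. Let $X$ be the color-preserving part of $P$. Then $\|P-X\|_1\le C\|E\|_1$ and $\|AX-XB\|_1\le C\|E\|_1$.*

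**Lemma C.3.** *All rows of $A_w$ have the same sum $r_w$, which depends only on $F$ and $w$. For color-preserving $X$ and any vector $f$ on the core,*

$$\|A_wX_{a_L}-X_{a_0}B_w\|_1\le C_L\|AX-XB\|_1,\qquad\|A_wf_{a_L}-r_wf_{a_0}\|_1\le C_L\operatorname{def}(f).$$

**Lemma C.4.** *For each integer $k\ge1$ there is $\delta>0$ with the following property. For every $N$, there is an $N$-lift of $F$ in which every set $S$ of at most $\delta N$ nodes spans at most $(1+1/k)|S|$ edges.*

### A. Upper Bounds

It suffices to construct a color-preserving doubly stochastic matrix $X$ between the two cores. Indeed, by Lemma C.1 we may name each node $(x,t)$, where $x$ is a core node and $t$ is a position in the model tree for its color. Set $P_{(x,t),(y,t')}=X_{xy}$ if $x,y$ have the same color and $t=t'$, and zero otherwise. Then $P$ is doubly stochastic and has the same maximum number of non-zero entries per row as $X$. The tree edges cancel in $AP-PB$, leaving the residual on the cores.

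In this subsection, $A$ and $B$ therefore denote the cores. In each case we number their nodes so that the identity matrix preserves colors.

**Several cycles.** The identity has residual at most $2\Delta n$, which gives $O(1)$. In the homogeneous case, let $r_1,r_2$ be the core degrees of the two colors, with $r_1=r_2$ if there is one color. For even $L$, take

$$X=\frac{1}{(L+1)(r_1r_2)^{L/2}}\sum_{k=0}^LA^kB^{L-k}.$$

This matrix is color-preserving and doubly stochastic, with at most $(L+1)\Delta^L$ non-zero entries per row. By telescoping, its residual is at most $2\Delta n/(L+1)$. This gives $O(1/\log2K)$.

**One cycle.** The cores are unions of cycles. Along a cycle, the colors of two consecutive nodes determine the colors of the next node and of the previous one. Advancing by one step therefore permutes the ordered pairs of adjacent colors. Let $O$ be the orbit obtained by traversing the cycle of $F$ in one direction. Each adjacent pair or its reverse lies in $O$, so every cycle of either core can be oriented to follow $O$.

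Call the pair formed by the colors of a node and its successor the *phase* of that node. All phases occur equally often, so we may number the nodes so that the identity preserves phases. Write $A=R+R^{-1}$ and $B=T+T^{-1}$, where $R,T$ are the successor permutation matrices. The matrix $X=\frac1L\sum_{k=0}^{L-1}R^kT^{-k}$ preserves phases, and telescoping gives $\|RX-XT\|_1\le2n/L$. Also,

$$R^{-1}X-XT^{-1}=-R^{-1}(RX-XT)T^{-1}.$$

The residual is thus at most $4n/L$. Taking $L=\lfloor K\rfloor$ gives $O(K^{-1})$.

**One cycle, homogeneous.** Cut each cycle into consecutive blocks $\beta_1,\dots,\beta_t$, each containing one node of each core color. List the blocks in the order $\beta_1,\beta_t,\beta_2,\beta_{t-1},\dots$, one cycle after another, using a fixed color order within blocks. Adjacent nodes then have numbers differing by at most five.

Use (3) with $\Delta=2$ and even $L$. Since $U_k$ has the parity of $k$, the matrix $P_L$ preserves colors. It has at most $10L+1$ non-zero entries per row. Here $u_k=k+1$ and $Z_L=\binom{L+3}3$, so (5) bounds the residual by $12n/((L+1)(L+3))$. This gives $O(K^{-2})$.

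### B. Lower Bounds

We take $G_B=NF$. Suppose that $G_A\in\mathcal F_N$ and $\rho\in(0,1]$ satisfy

$$\operatorname{def}(f)\ge\rho\|f\|_1\quad\text{for all }f\ge0\text{ on the core with }\|f\|_0\le2\nu K. \tag{10}$$

We claim that $d_1^K(A,B)\ge c\rho n$. Let $P$ be feasible in (2), and take $E,X$ from Lemma C.2. For each copy $h$ of $F$, let $f^h$ be the restriction of $X\mathbf 1_h$ to the core. Since $B_{ab}(\mathbf 1_h)_b=m_{ab}(\mathbf 1_h)_a$,

$$\sum_h\operatorname{def}(f^h)\le\|AX-XB\|_1\le C\|E\|_1.$$

At least half of the $f^h$ have support size at most $2\nu K$. Each copy has at least three core nodes, so these vectors have total mass at least $N-C\|E\|_1$. Hence $C\|E\|_1\ge\rho(N-C\|E\|_1)$, which proves the claim.

It remains to establish (10) with the appropriate $\rho$. From now on we work inside the core of $G_A$, with $f\ne0$ and $s=\|f\|_0$. By choosing $c$ in the theorem small, we may assume that $s/N$ is below any fixed constant.

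**One cycle.** Let $G_A$ be a lift whose core is a single cycle. To obtain it, use a cyclic shift on one edge of the cycle of $F$ and identity matchings elsewhere. The vector $f$ vanishes somewhere on this cycle.

If $F$ is homogeneous, $\operatorname{def}(f)$ is the total variation of the increments of $f$ around the cycle. The increments sum to zero, so each has absolute value at most $\operatorname{def}(f)$. Thus $\max f\le s\operatorname{def}(f)$ and $\|f\|_1\le s^2\operatorname{def}(f)$.

If $F$ is not homogeneous, every edge $\{x,y\}$ has an endpoint whose two neighbors differ in color. Otherwise, the colors of $x$ and $y$ would alternate around the whole cycle. Therefore $|f(x)-f(y)|$ is one of the entries summed in $\operatorname{def}(f)$, with different edges giving different entries. It follows that $\operatorname{def}(f)\ge\max f\ge\|f\|_1/s$.

**Several cycles, homogeneous.** Take $G_A$ from Lemma C.4 with $k=2\Delta+4$. In its core, no two nodes of degree two are adjacent. Let $S$ be a set of at most $\delta N$ core nodes, of which $s_2$ have degree two and $s_3$ have larger degree. The number $\partial S$ of edges leaving $S$ satisfies

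$$\partial S\ge s_3-2|S|/k\qquad\text{and}\qquad\partial S\ge2s_2-\Delta s_3.$$

Adding $\Delta+2$ times the first inequality to the second gives $\partial S\ge\gamma|S|$, where $\gamma=1/(\Delta+3)$.

Order the nodes so that $f(1)\ge f(2)\ge\cdots$, and let $j\le s$. Here $\operatorname{def}(f)$ is the 1-norm of the Laplacian of $f$. Summing the Laplacian over the first $j$ nodes yields

$$\sum_{x\le j<y,\ x\sim y}\big(f(x)-f(y)\big)\le\operatorname{def}(f).$$

This sum has at least $\gamma j$ terms, all non-negative. Put $j'=j+\lfloor\gamma j/(2\Delta)\rfloor+1$. At most $\gamma j/2$ of the terms have $y<j'$, so

$$f(j)-f(j')\le\frac{2\operatorname{def}(f)}{\gamma j}.$$

Iterate $j\mapsto j'$ until the index exceeds $s$. The indices grow geometrically, so $f(j)\le C\operatorname{def}(f)/j$. Summing over $j$ gives $\|f\|_1\le C\log(2s)\operatorname{def}(f)$.

**Several cycles, not homogeneous.** Choose a core color $a$ adjacent to two different core colors $b_1,b_2$. For adjacent core colors $b,b'$, summing the entries of $A_{bb'}f_{b'}-m_{bb'}f_b$ gives

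$$\big|\,m_{b'b}\|f_{b'}\|_1-m_{bb'}\|f_b\|_1\big|\le\operatorname{def}(f).$$

The core of $F$ is connected, so there is a constant $C_0$, depending only on $F$, such that

$$\|f\|_1\le C_0\big(\|f_a\|_1+\operatorname{def}(f)\big). \tag{11}$$

Let $W_i$ count the non-backtracking walks of length $L$ in the core whose first two colors are $a,b_i$. Let $\omega_i$ be its row sum. Summing Lemma C.3 over color words gives

$$\|W_if-\omega_if_a\|_1\le C_L\operatorname{def}(f). \tag{12}$$

The core of $F$ is not a cycle, so any $\nu$ consecutive nodes of such a walk include a node of degree at least three. Hence $\omega_i\to\infty$ with $L$. Fix $L$ such that $\omega_1,\omega_2\ge4C_0$. Take $G_A$ from Lemma C.4 with $k=L\Delta^L$.

Let $H$ be the subgraph induced by the nodes within distance $L$ of the support of $f$. We may assume it has at most $\delta N$ nodes. By Lemma C.4 and Hall's theorem, we can assign $k$ copies of each edge of $H$ to its endpoints so that each node receives at most $k+1$ copies. This assignment is a bipartite multigraph between edges and nodes. By König's edge-coloring theorem, it splits into $k+1$ matchings. Choose one uniformly at random. Each edge of $H$ is then unmatched with probability $1/(k+1)$.

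If the edge $\{x,y\}$ is matched to $x$, call $y$ the *parent* of $x$. Each node has at most one parent. Let $O_i$ be the set of nodes of color $a$ that have no parent of color $b_i$. Every node of color $a$ lies in $O_1\cup O_2$. Consider

$$\Sigma=\sum_{i=1}^2\sum_{x\in O_i}(W_if)(x).$$

This is a sum of $f(x_L)$ over walks $x_0,\dots,x_L$, and every walk that contributes lies in $H$.

Suppose that all edges of such a walk are matched. Its first edge is matched to $x_1$, by the definition of $O_i$. Its second edge differs from the first, so it must be matched to $x_2$, and so on. The walk is therefore recovered from $x_L$ by following parents. These walks contribute at most $\|f\|_1$ to $\Sigma$.

The other walks contribute at most $\Delta^L\frac{L}{k+1}\|f\|_1\le\|f\|_1$ in expectation. So $\Sigma\le2\|f\|_1$ for some matching. By (12),

$$4C_0\|f_a\|_1\le\Sigma+2C_L\operatorname{def}(f)\le2\|f\|_1+2C_L\operatorname{def}(f).$$

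Together with (11), this gives $\|f\|_1\le(C_L+2C_0)\operatorname{def}(f)$. Thus (10) holds with constant $\rho$. □

### C. Proof of Lemma C.1

Delete all nodes of current degree one simultaneously, and repeat. By induction, the current degree of a node depends only on its color and the numbers $m_{ab}$. So does the round in which it is deleted. The nodes that are never deleted form the core.

Since $F$ is connected and contains a cycle, the last remaining neighbor of a deleted node survives that round. This is a property of the colors, so it holds throughout $\mathcal F_N$. Attach each deleted node to that neighbor. The number of nodes of each color attached to a given node is determined by its color. Induction on the rounds then determines the trees. □

### D. Proof of Lemma C.2

Let $\mu_t$ be the mass that $P$ places on pairs with different colors after round $t$ of refinement. The color after round $t$ is the same function of the final color in $G_A$, $G_B$, and $F$. Thus $\mu_0=0$ and $\mu_\nu=\|P-X\|_1$.

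Let $x,y$ be the indicators of one round-$t$ color in $G_A$ and $G_B$. Then $\|x-Py\|_1$ and $\|y-P^\top x\|_1$ are at most $\mu_t$. The vectors $u=Ax$ and $v=By$ have entries in $\{0,\dots,\Delta\}$, and

$$u-Pv=A(x-Py)+Ey,\qquad v-P^\top u=B(y-P^\top x)-E^\top x.$$

Consequently,

$$\sum_{i,j}P_{ij}(u_i-v_j)^2=u^\top(u-Pv)+v^\top(v-P^\top u)\le2\Delta(\Delta\mu_t+\|E\|_1).$$

A pair first separated in round $t+1$ has $|u_i-v_j|\ge1$ for one of at most $\nu$ colors. Hence $\mu_{t+1}\le\mu_t+2\nu\Delta(\Delta\mu_t+\|E\|_1)$, and so $\mu_\nu\le C\|E\|_1$. Finally, $\|AX-XB\|_1\le\|E\|_1+2\Delta\mu_\nu$. □

### E. Proof of Lemma C.3

A one-letter word gives the identity matrix. For $L\ge1$, appending a step gives

$$A_{a_0\cdots a_L}A_{a_Lb}=A_{a_0\cdots a_Lb}+\kappa A_{a_0\cdots a_{L-1}}.$$

The last term is present only if $b=a_{L-1}$. In that case $\kappa=m_{a_{L-1}a_L}$, reduced by one if $L\ge2$ and $a_{L-2}=a_L$.

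By induction, $A_w$ is a linear combination of products $A_{c_0c_1}\cdots A_{c_{t-1}c_t}$ with $c_0=a_0$, $c_t=a_L$, and $t\le L$. Its coefficients depend only on $F$ and $w$. The same combination expresses $B_w$. Replacing each $A_{ab}$ by $m_{ab}$ gives the common row sum $r_w$.

In each product, replace $A_{ab}X_b$ by $X_aB_{ab}$, one factor at a time from the right. Each replacement costs at most $\Delta^{L}\|AX-XB\|_1$. This proves the first inequality. Replacing $A_{ab}f_b$ by $m_{ab}f_a$ in the same way proves the second. □

### F. Proof of Lemma C.4

Take a random lift and $\delta\le1/6$. For $1\le s\le\delta N$, put $t=\lfloor(1+1/k)s\rfloor+1\le N/2$. Any $t$ given pairs are all edges with probability at most $(2/N)^t$. The probability that some $s$ nodes span at least $t$ edges is therefore at most

$$\Big(\frac{e\nu N}s\Big)^s\Big(\frac{es^2}{2t}\Big)^t\Big(\frac2N\Big)^t\le\big(e^2\nu(e\delta)^{1/k}\big)^s.$$

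For small $\delta$ this is at most $3^{-s}$, and these bounds sum to less than one. □

## Appendix D: Proof of Theorem IV.5

**Many color words.** Let $v$ be the given node and $a$ its color. Choose distinct core neighbors $v_0,v_1,v_2$ such that $v_1,v_2$ have different colors. In a connected graph of minimum degree at least two that is not a cycle, any directed edge can be reached from any other by a non-backtracking walk [20]. So, for $i=1,2$, there is a non-backtracking walk that starts with $(v,v_i)$ and ends with $(v_0,v)$.

All concatenations of these two walks are non-backtracking. After repeating each walk, we may assume they have the same length $\ell$. Their $t$-fold concatenations give a set $\Omega$ of $2^t$ distinct color words. Each runs from $a$ to $a$, has $L=\ell t$ steps, and has $r_w\ge1$. The square matrix $A_w$ has constant column sums, by Lemma C.3 for the reversed word, so these also equal $r_w$. Define

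$$\mathcal T=\sum_{w\in\Omega}r_w^{-1}A_w\otimes B_w.$$

Its operator norm is at most $\sum_wr_w\le\Delta^L$.

**A norm bound.** Let $\mathcal H$ be the tensor product of the two spaces of vectors on color $a$ that sum to zero on every fiber. Both $\mathcal H$ and $\mathcal H^\perp$ are invariant under $\mathcal T$.

Let $\Gamma$ be the free group on the edges of $F$, oriented arbitrarily. Distinct non-backtracking walks of length $L$ in $F$ give distinct reduced words of length $L$. Splitting by fibers writes $\mathcal T$ as at most $\nu^4$ blocks of the form in (R2). In each block, a word $w$ contributes at most $r_w^2$ coefficients equal to $1/r_w$. Thus $\|z\|_2^2\le2^t$.

For $\phi\in\ell_2(\Gamma\times\Gamma)$, applying (R3) in the second coordinate gives

$$\|(z*\phi)(g,\cdot)\|_2\le(L+1)\sum_{g_1g_2=g}\|z(g_1,\cdot)\|_2\,\|\phi(g_2,\cdot)\|_2.$$

Applying (R3) in the first coordinate then bounds the convolution norm by $(L+1)^22^{t/2}$. Fix $t$ so large that $2\nu^4(\ell t+1)^22^{t/2}\le2^{t-1}$. By (R2), with probability tending to one, the norm of $\mathcal T$ on $\mathcal H$ is at most $2^{t-1}$. Assume this event.

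**Testing a sparse solution.** Let $P$ be feasible in (2), and take $E,X$ from Lemma C.2. Let $\xi$ be the entry-wise square root of $X_a$, so that $\|\xi\|_2^2=\|X_a\|_1\ge N-C\|E\|_1$.

Since $A_w,B_w$ have non-negative integer entries, $A_w\xi\ge\sqrt{A_wX_a}$ and $\xi B_w\ge\sqrt{X_aB_w}$ entry-wise. Using $\sqrt{xy}\ge x-|x-y|$ and Lemmas C.2 and C.3, we get

$$\langle\xi,\mathcal T\xi\rangle=\sum_{w\in\Omega}r_w^{-1}\langle A_w\xi,\xi B_w\rangle\ge2^t\big(\|\xi\|_2^2-C_L\|E\|_1\big).$$

Every row and column of $\xi$ has 2-norm at most one. By Cauchy-Schwarz, averaging $\xi$ over the fibers of either graph gives a matrix of squared norm at most $\|\xi\|_0/N\le\nu K$. The component of $\xi$ in $\mathcal H^\perp$ therefore has squared norm at most $2\nu K$, and

$$\langle\xi,\mathcal T\xi\rangle\le2^{t-1}\|\xi\|_2^2+2\nu K\Delta^L.$$

Since $t$ and $L$ depend only on $F$, the two bounds imply $N\le C(\|E\|_1+K)$. Taking $K=cN$ with $c$ small proves the theorem. □

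## Appendix E: Proofs of Theorem IV.6 and Proposition IV.7

### A. Proof of Theorem IV.6

For the uniform matrix, each entry of $AP-PB$ has absolute value at most $\Delta/n$. This gives the bound on $d_p$. A circulant matrix with $K$ entries $1/K$ in each row has $\|P\|_p=n^{1/p}K^{1/p-1}$. This gives the upper bound on $d_p^K$.

For the lower bound, use the graphs and vectors $f^h$ of Appendix A. At least half of these vectors have a support $S$ with $|S|\le4\Delta K$. The principal submatrix $A_{SS}$ has spectral norm at most $2\sqrt q+2\Delta|S|/n$. This is bounded away from $\Delta$ when $K\le cn$ and $c$ is small. Its operator norms on $\ell_1$ and $\ell_\infty$ are at most $\Delta$. By the Riesz-Thorin theorem, its operator norm on $\ell_p$ is at most $\Delta-\gamma$, for some $\gamma=\gamma(p,\Delta)>0$. Hence

$$\|(A-\Delta I)f^h\|_p\ge\gamma\|f^h\|_p\ge2\Delta\gamma\,(4\Delta K)^{1/p-1}.$$

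By (7) and Hölder's inequality, $\sum_h\|(A-\Delta I)f^h\|_p^p\le(2\Delta)^{p-1}\|AP-PB\|_p^p$. Summing over these components, of which there are at least $n/(4\Delta)$, proves the claim. □

### B. Proof of Proposition IV.7

Let $A',B'$ be the adjacency matrices after the deletions. At every $P\in\mathcal W^n$, the objective changes by at most $\|A-A'\|_1+\|B-B'\|_1\le4\varepsilon n$.

Take a minimizer for $A',B'$ with all pairs permitted. Split it into blocks, one for each pair of components, and multiply each non-zero block by its own non-negative scalar. Since $A',B'$ are block diagonal, the objective is linear in these scalars. Double stochasticity imposes $2n$ linear equations, which define a non-empty polytope.

An optimal vertex of this polytope retains at most $2n$ blocks, each with at most $s^2$ entries. It is still a minimizer for $A',B'$. For $A,B$, it is therefore within $8\varepsilon n$ of optimal. □
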